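\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.3cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\varepsilon}

\title[Determinants of free sums in the bulk]{Fisher--Hartwig asymptotics for the determinant of a free sum at a bulk point}
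\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A,B$ be deterministic real symmetric or Hermitian $N\times N$ matrices, and let $V$ be Haar orthogonal or unitary. For every real $\gamma>0$ we determine $\E|\det(A+VBV^*-x)|^\gamma$ up to a factor $1+o(1)$, at a single point $x$ in the bulk of the free additive convolution where the subordination equations are uniformly non-degenerate. The formula involves the logarithmic potential of the convolution, the Hessian of the variational functional for this potential, and the Keating--Snaith constant of the circular ensemble. At such points we deduce a central limit theorem for the log-determinant, and formulas for deformed Gaussian and Wishart matrices. As an application we find the sharp mean number of critical points of a Gaussian field in an anisotropic well, in the glassy phase.
{\bf MSC:} 60B20, 46L54, 15A15, 60G60.
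\end{abstract}
\maketitle

\section{Introduction}

This paper computes the moments of the absolute determinant of a sum of two randomly rotated matrices, inside the spectrum and including the constant prefactor. For a compactly supported probability measure $\mu$ on $\R$, write
\[
U_\mu(z)=\int\log|z-\lambda|\,\mu(d\lambda),\qquad G_\mu(z)=\int\frac{\mu(d\lambda)}{\lambda-z},
\]
and let $R_\mu$ be its $R$-transform.

Expected absolute determinants are the main input of the Kac--Rice formula. For sums of independent matrices their exponential order is given by the potential $U_{\mu\boxplus\nu}$ of a free additive convolution, see \cite[Corollary 1.11]{BBM} and \cite[Theorem 1.2]{BCG2}. Belius, Concetti and Genovese \cite{BCG} proved that, for $z$ to the left of the support, this potential is the minimum over a suitable interval of
\begin{equation}\label{eq:E}
E_{\mu,\nu,z}(g)=\int_0^g sR_\mu'(-s)\,ds+\int\log\big(\lambda-z+R_\mu(-g)\big)\,\nu(d\lambda).
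\end{equation}
To obtain the mean number of critical points, and not only its logarithm, one needs the prefactor. For saddles of extensive index one needs it inside the support, where the determinant is sensitive to individual eigenvalues.

We use a symmetric form of \eqref{eq:E}. For $\omega_1,\omega_2$ in the upper half-plane $\CC^+$ let
\[
\mathcal E_z(\omega_1,\omega_2)=\int\log(\omega_1-\lambda)\,\mu(d\lambda)+\int\log(\omega_2-\lambda)\,\nu(d\lambda)-\log(\omega_1+\omega_2-z).
\]
Its critical points are the solutions of the subordination equations
\begin{equation}\label{eq:sub}
G_\mu(\omega_1)=G_\nu(\omega_2)=g,\qquad g=-(\omega_1+\omega_2-z)^{-1},
\end{equation}
and eliminating $\omega_1$ leads back to \eqref{eq:E}. To a solution we attach the numbers
\begin{equation}\label{eq:kappaDelta}
\kappa=4|g|^2\,\Im\omega_1\,\Im\omega_2,\qquad
\Delta=1-\Big(\frac{G_\mu'(\omega_1)}{g^2}-1\Big)\Big(\frac{G_\nu'(\omega_2)}{g^2}-1\Big).
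\end{equation}
The Hessian determinant of $\mathcal E_z$ at the solution is $-g^4\Delta$. For $\tau>0$ we call $x\in\R$ a \emph{$\tau$-bulk point} of $(\mu,\nu)$ if \eqref{eq:sub} has a solution at $z=x$ with
\[
\omega_1,\omega_2\in\CC^+,\qquad \kappa\ge\tau,\qquad|\Delta|\ge\tau.
\]
This solution is unique, and $g=G_{\mu\boxplus\nu}(x+i0)$ (Lemma \ref{lem:potential}).

Throughout, $\beta=1$ refers to real symmetric matrices and the orthogonal group, and $\beta=2$ to Hermitian matrices and the unitary group. For $\gamma>0$ put
\[
a=\frac{\gamma^2}{2\beta},\qquad b=\frac{\gamma(\gamma+\beta-2)}{2\beta},
\]
\begin{equation}\label{eq:M}
M_N(\gamma)=\prod_{l=0}^{N-1}\frac{\Gamma(1+l\beta/2)\,\Gamma(1+\gamma+l\beta/2)}{\Gamma(1+\gamma/2+l\beta/2)^2}=(1+o(1))\,c_\beta(\gamma)N^{a}.
\end{equation}
This is the $\gamma$-th absolute moment of the characteristic polynomial of the circular ensemble \cite{KS}. The asymptotics are uniform for bounded $\gamma$, and $c_\beta$ is continuous and positive on $[0,\infty)$. For instance $c_1(1)=\sqrt{2/\pi}$, and $c_2(\gamma)=\mathsf G(1+\gamma/2)^2/\mathsf G(1+\gamma)$, where $\mathsf G$ is the Barnes function.

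\subsection{Result for Gaussian and Wishart matrices}\label{sec:special}
Let $X$ be one of the following $N\times N$ matrices.
\begin{itemize}
\item A GOE or GUE matrix with off-diagonal variance $t/N$, where $t>0$ is fixed. Then $\mu$ denotes the semicircle law with $R_\mu(s)=ts$.
\item $X=ZZ^*/N$, where $Z$ is an $N\times p$ standard real or complex Gaussian matrix and $p/N$ converges in $(0,\infty)$. Then $\mu$ denotes the Marchenko--Pastur law with $R_\mu(s)=(p/N)/(1-s)$.
\end{itemize}
Let $B$ be deterministic with empirical spectral measure $\nu$. Suppose that $x$ is a $\tau$-bulk point of $(\mu,\nu)$ for a fixed $\tau$, and that $\omega_1$ stays in a fixed compact subset of $\CC^+$. Put $r=R_\mu'(-g)$. Then for each $\gamma>0$, uniformly in such $B$ and $x$,
\begin{equation}\label{eq:special}
\E|\det(X+B-x)|^\gamma=(1+o(1))\,M_N(\gamma)\,\frac{\big(4|r|(\Im g)^2\big)^{a}}{|1-rG_\nu'(\omega_2)|^{b}}\;e^{\gamma NU_{\mu\boxplus\nu}(x)}.
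\end{equation}
Note that $r(1-rG_\nu'(\omega_2))$ is the second derivative of \eqref{eq:E}, continued to its complex critical point.

\subsection{General asymptotic formula}
Formula \eqref{eq:special} comes from averaging a result in which both spectra are deterministic.

\begin{theorem}\label{thm:main}
Fix $\beta\in\{1,2\}$ and $\tau,\gamma_0>0$. Let $A,B$ be deterministic $N\times N$ matrices of symmetry class $\beta$, with empirical spectral measures $\mu,\nu$, and let $V$ be Haar distributed. If $x$ is a $\tau$-bulk point of $(\mu,\nu)$, then as $N\to\infty$
\begin{equation}\label{eq:main}
\E|\det(A+VBV^*-x)|^\gamma=(1+o(1))\,M_N(\gamma)\,\kappa^{a}\,|\Delta|^{-b}\,e^{\gamma NU_{\mu\boxplus\nu}(x)},
\end{equation}
uniformly in such $A,B,x$ and in $0<\gamma\le\gamma_0$.
\end{theorem}

In the Kac--Rice case $\beta=\gamma=1$ the Hessian drops out, and \eqref{eq:main} becomes
\[
\E|\det(A+VBV^T-x)|=(1+o(1))\,|g|\sqrt{\frac{8N}{\pi}\Im\omega_1\Im\omega_2}\;e^{NU_{\mu\boxplus\nu}(x)}.
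\]
The uniformity near $\gamma=0$ gives the fluctuations.

\begin{corollary}\label{cor:clt}
Under the assumptions of Theorem \ref{thm:main},
\[
\frac{\log|\det(A+VBV^*-x)|-NU_{\mu\boxplus\nu}(x)}{\sqrt{\beta^{-1}\log N}}
\]
converges in law to a standard Gaussian.
\end{corollary}

\begin{remark}
a) The norms of $A,B$ need not be bounded, and $\mu,\nu$ need not converge. Suppose that they do converge, to compactly supported limits which are not point masses and are not both supported on two points. Then every compact subset of the regular bulk of the limiting convolution consists of $\tau$-bulk points, for some $\tau$ and all large $N$. For the limits this is shown in \cite{BES1}, and it passes to finite $N$ by the implicit function theorem.

b) Asymptotics of this precision are known for the GUE \cite{Kra} and for unitarily invariant one-cut ensembles \cite{BWW}, by Riemann--Hilbert methods. For circular $\beta$-ensembles see \cite{KS,CMNN}. For $A+VBV^*$, the optimal local law \cite{BES2} and bulk universality \cite{CL} are known. They do not determine the moments, which are carried by events of polynomially small probability. We know of no earlier result of the precision of \eqref{eq:main} for general $\gamma$ in this model.

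c) We treat one point $x$ and positive $\gamma$. Joint moments at several points, negative moments and the spectral edges are not covered.
\end{remark}

\subsubsection{Overview of the proof of Theorem \ref{thm:main}}
A factorization in the style of Haagerup \cite{Haa}, together with a M\"obius transformation, gives
\[
|\det(A+VBV^*-x)|=e^{NU_{\mu\boxplus\nu}(x)}|\cD|,\qquad\cD=\frac{\det(1-TVYV^*)}{\det(1-wT)},
\]
where $T,Y$ are unitary and $w$ is the normalized trace of $Y$.

We first take Schur complements, one coordinate at a time, until the size is $m\approx\sqrt N$. For Haar matrices this recursion produces independent factors \cite{Ner,BHNY}. Here the factors are dependent, but their conditional variances follow a Riccati equation. Their product contributes $(N/m)^a|\Delta|^{-b}$. What remains is a problem of the same form and of size $m$, in which the spectrum of $T$ is nearly equidistributed on the circle.

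The main step is to replace this spectrum by that of a circular ensemble. The two spectra can be joined by a path of length $O(m^{-1/10})$ in the Hilbert--Schmidt norm. If one phase is matched, then $\cD$ stays polynomially bounded on a complex extension of the path that is much larger than the path itself. So $\cD$ is close to a polynomial of bounded degree there, and Markov's inequality shows that it hardly changes between the endpoints. The exactly solvable circular case then contributes $\kappa^aM_m(\gamma)$.

This use of Markov's inequality is inspired by the polynomial method of \cite{CGTV}. The polynomial bound comes from the colour--flavour transformation \cite{Zir}; see \cite{FK} for a related approach to even moments. No local law and no Dyson Brownian motion is used.

\subsection{Application to a random landscape}
Let $\mathcal H(y)=\frac12\langle y,By\rangle+\mathcal V(y)$ on $\R^N$. Here $\mathcal V$ is a smooth centred Gaussian field with covariance $N\Phi(|y-y'|^2/2N)$, where $\Phi$ is fixed, $\Phi'(0)<0$ and $t=\Phi''(0)>0$. The case of scalar $B$ goes back to \cite{Fyo}. For general $B$, the exponential order of the mean number of critical points was found in \cite{BBM2}.

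\begin{corollary}\label{cor:kacrice}
Suppose that the spectrum of $B$ lies in a fixed compact subset of $(0,\infty)$. Suppose also that its empirical measure $\nu$ converges to a measure $\nu_\infty$ which is not a point mass and satisfies $t\int\lambda^{-2}\nu_\infty(d\lambda)>1$. Let $v>0$ solve $t\int(\lambda^2+v^2)^{-1}\nu(d\lambda)=1$, and put $h=\Re\big[(1-tG_\nu'(iv))^{-1}\big]$. Then
\[
\E\,\#\{y:\nabla\mathcal H(y)=0\}=(1+o(1))\sqrt{\frac{8Nv^2}{\pi th}}\;e^{-Nv^2/2t}\,\det(1+v^2B^{-2})^{1/2}.
\]
\end{corollary}

\subsection{Organization of the paper}
Section \ref{sec:prelim} reduces Theorem \ref{thm:main} to a statement about unitary matrices, and states the polynomial bound. Section \ref{sec:elim} analyses the Schur recursion. Section \ref{sec:compare} contains the comparison with the circular ensemble and completes the proof. The polynomial bound is proved in Section \ref{sec:upper}, independently of Sections \ref{sec:elim} and \ref{sec:compare}. Section \ref{sec:examples} derives \eqref{eq:special} and the two corollaries.

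\section{Preliminaries and reduction to unitary matrices}\label{sec:prelim}

We write $\GG_n$ for $O(n)$ or $U(n)$, $\Tr$ for the trace and $\tr$ for the normalized trace. A unitary matrix is called \emph{admissible} if $\beta=2$, or if $\beta=1$ and it is symmetric. Admissible matrices are diagonalized by elements of $\GG_n$.

We may assume that $\tau\le1/4$, that $\gamma_0\ge1$, and that $A,B$ are diagonal. Always $0<\gamma\le\gamma_0$. Constants and error terms depend only on $\tau$, $\gamma_0$ and other parameters declared fixed. An event has \emph{overwhelming probability} if its complement has probability smaller than any negative power of the matrix size.

\subsection{The logarithmic potential at a bulk point}

\begin{lemma}\label{lem:potential}
At a $\tau$-bulk point $x$, the solution $(\omega_1,\omega_2,g)$ is the limit as $z\to x$ of the solution of \eqref{eq:sub} for $z\in\CC^+$, and
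\[
U_{\mu\boxplus\nu}(x)=U_\mu(\omega_1)+U_\nu(\omega_2)+\log|g|.
\]
\end{lemma}

\begin{proof}
By \cite{BB}, for $z\in\CC^+$ the system \eqref{eq:sub} has exactly one solution with $\omega_1,\omega_2\in\CC^+$. It is analytic in $z$, and satisfies $g=G_{\mu\boxplus\nu}(z)$ and $\omega_j(iy)/iy\to1$ as $y\to\infty$. Since $\Delta\neq0$, the implicit function theorem gives the first claim.

By stationarity, the derivative of $\mathcal E_z(\omega_1(z),\omega_2(z))$ is $-g$. This is also the derivative of $\int\log(z-\lambda)\,(\mu\boxplus\nu)(d\lambda)$. The difference of the two functions vanishes at $i\infty$, so they are equal. Take real parts at $z=x+i\eta$, and let $\eta\downarrow0$ using monotone convergence.
\end{proof}

\subsection{Unitary form of the main theorem}
A \emph{triple} $(w,T,Y)$ of size $n$ consists of a number $|w|<1$ and two diagonal unitary $n\times n$ matrices. We associate with it
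\begin{gather*}
\kappa=1-|w|^2,\qquad P=T(1-wT)^{-1},\qquad Q=Y-w,\qquad S=\kappa P-\bar w=(T-\bar w)(1-wT)^{-1},\\
\Delta=1-\tr P^2\,\tr Q^2,\qquad \cD=\det(1-PVQV^*)=\frac{\det(1-TVYV^*)}{\det(1-wT)},\qquad f(w,T,Y)=\E|\cD|^\gamma .
\end{gather*}
The number $f$ depends only on $w$ and the two spectra, so we also use it for admissible $T$ that are not diagonal. Since $S$ and $Y$ are unitary,
\begin{equation}\label{eq:ward}
\kappa|P|^2=1+wP+\bar wP^*,\qquad |Q|^2=\kappa-\bar wQ-wQ^* .
\end{equation}
We call the triple \emph{$\tau$-regular} if
\[
\kappa\ge\tau,\qquad|\Delta|\ge\tau,\qquad|\Tr Q|\le\tau^{-1},\qquad|\tr P|\le n^{-1/2-\tau}.
\]

\begin{lemma}\label{lem:reduction}
Let $A,B$ be real diagonal, $x\in\R$, $\omega_1,\omega_2\in\CC^+$ and $g=-(\omega_1+\omega_2-x)^{-1}$. Put
\[
k=2ig\Im\omega_2,\qquad w=1+k,\qquad T=\frac{A-x+\omega_2}{A-x+\bar\omega_2},\qquad Y=\frac{B-\bar\omega_2}{B-\omega_2}.
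\]
Then $1-|w|^2=4|g|^2\Im\omega_1\Im\omega_2$, and
\begin{equation}\label{eq:PQ}
kP=\frac1{g(A-\omega_1)}-1,\qquad \frac Qk=\frac1{g(B-\omega_2)}-1,
\end{equation}
\begin{equation}\label{eq:factor}
\det(A+VBV^*-x)=g^N\det(A-\omega_1)\det(B-\omega_2)\,\cD .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $w=(\omega_1+\bar\omega_2-x)/(\omega_1+\omega_2-x)$. Let $A'=g(A-\omega_1)$ and $B'=g(VBV^*-\omega_2)$. Then $P^{-1}=T^{-1}-w=kA'(1-A')^{-1}$ and $VYV^*=1+kB'^{-1}$, which gives \eqref{eq:PQ}. Hence
\[
A'(1-PVQV^*)B'=A'B'-(1-A')(1-B')=A'+B'-1=g(A+VBV^*-x).\qedhere
\]
\end{proof}

At a $\tau$-bulk point, \eqref{eq:PQ} shows that $\tr P=\tr Q=0$, and the numbers $\kappa,\Delta$ of the triple agree with \eqref{eq:kappaDelta}. By Lemma \ref{lem:potential} and \eqref{eq:factor}, Theorem \ref{thm:main} is therefore a consequence of the following.

\begin{theorem}\label{thm:unitary}
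Uniformly over $\tau$-regular triples of size $N$ and over $0<\gamma\le\gamma_0$,
\[
f(w,T,Y)=(1+o(1))\,M_N(\gamma)\,\kappa^a|\Delta|^{-b}.
\]
\end{theorem}

\subsection{A polynomial upper bound}
The next lemma is proved in Section \ref{sec:upper}. It is essential that $S$ need not be unitary.

\begin{lemma}\label{lem:apriori}
There is a constant $C_0$, depending only on $\gamma_0$, such that the following holds for each fixed $K$ and all large $n$. Let $\kappa=1-|w|^2\ge1/K$. Let $Y$ be a diagonal unitary and $S$ a complex diagonal $n\times n$ matrix, and put $P=(S+\bar w)/\kappa$, $Q=Y-w$ and $J=|S|^2-1$. If
\[
|\Tr J|+\Tr J^2\le K,\qquad|\tr P|+|\tr Q|\le Kn^{-1/2},\qquad|1-\tr P^2\tr Q^2|\ge1/K,
\]
then $\E|\det(1-PVQV^*)|^p\le n^{C_0p}$ for all $0<p\le2\gamma_0$.
\end{lemma}

\subsection{The circular ensemble}
Let $W$ be Haar distributed on $U(n)$. Put $\Theta_n=W$ if $\beta=2$, and $\Theta_n=W^TW$ if $\beta=1$. We use three classical facts.

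First, if $L$ is admissible, then the spectra of $\Theta_nL$ and $\Theta_n$ have the same law. For $\beta=1$, write $L=L_0^TL_0$ with $L_0$ unitary, and note that $L_0\Theta_nL_0^T$ has the law of $\Theta_n$.

Second, the Morris integral (see \cite{KS} and \cite[Chapter 4]{For}) gives, for integers $j$,
\begin{equation}\label{eq:morris}
\Big|\E\big[|\det(1-\Theta_n)|^\gamma(\det\Theta_n)^j\big]\Big|=M_n(\gamma)\prod_{l=0}^{n-1}\prod_{i=1}^{|j|}\frac{|z_l-i|}{z_l+i-1},\qquad z_l=1+\frac{\gamma+l\beta}2 .
\end{equation}

Third, the strong Szeg\H o theorem for circular ensembles (\cite{Joh1}, see also \cite{Lam}) gives
\begin{equation}\label{eq:szego}
\E|\det(1-w\Theta_n)|^\gamma\to(1-|w|^2)^{-a}.
\end{equation}
The left side is non-decreasing in $|w|$ and in $\gamma\ge0$, because $\log|\det(1-w\Theta_n)|$ is harmonic in $w$ and has mean zero. So the convergence is locally uniform.

\subsection{Equidistributed spectra}
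For a unitary $n\times n$ matrix $T$ let
\[
d(T)^2=\sum_{k\ge1}\frac{|\Tr T^k|^2}{k^2},\qquad \cT_n=\{T\text{ admissible}: d(T)<n^{2/5}\}.
\]
Expanding $P$ in powers of $T$ shows that, if $\kappa\ge\tau$,
\begin{equation}\label{eq:smallmoments}
|\tr P|+|\tr P^2|\le Cn^{-3/5}\qquad\text{for }T\in\cT_n.
\end{equation}

\begin{lemma}\label{lem:ET}
If $n$ is large, $T$ is admissible and $\max_{|z|=1}\log|\det(1-zT)|\le n^{1/20}$, then $T\in\cT_n$.
\end{lemma}

\begin{proof}
Let $L=n^{1/20}$ and $u(z)=\log|\det(1-zT)|$, and take norms with respect to the uniform probability on the circle. Since $u$ has mean zero, $\|u\|_1\le2L$. By the Erd\H os--Tur\'an inequality \cite{ET}, the number of eigenvalues in any arc differs from $n$ times its measure by at most $C\sqrt{nL}$. The increments of the conjugate function $\tilde u$ are $\pm\pi$ times these discrepancies, so $\|\tilde u\|_\infty\le C\sqrt{nL}$. By M.~Riesz's theorem, $\|u\|_4\le C\sqrt{nL}$. Parseval's identity and H\"older's inequality now give
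\[
d(T)^2=2\|u\|_2^2\le2\|u\|_1^{2/3}\|u\|_4^{4/3}\le Cn^{11/15}<n^{4/5}.\qedhere
\]
\end{proof}

A polynomial $p$ of degree at most $n$ satisfies $\|p\|_\infty^2\le(n+1)\|p\|_2^2$ on the circle. Since $M_n(2)$ grows polynomially, the lemma shows that $\Theta_n\in\cT_n$ with overwhelming probability.

\section{Elimination of coordinates}\label{sec:elim}

\subsection{The recursion}
Let $|y|=1$, and write an admissible matrix in blocks of sizes $n-1$ and $1$. Define
\[
T=\begin{pmatrix}T'&u\\v^*&c\end{pmatrix},\qquad T^y=T'+\frac{y\,uv^*}{1-yc}.
\]
If $yc=1$, then $u=v=0$ and we set $T^y=T'$. Otherwise $T$ maps $(\xi,y\eta)$ to $(T^y\xi,\eta)$, where $\eta=v^*\xi/(1-yc)$. So in both cases $T^y$ is admissible. The Schur complement formula gives, for every matrix $L$ of size $n-1$,
\begin{equation}\label{eq:schur}
\det\big(1-T(L\oplus y)\big)=(1-yc)\det(1-T^yL).
\end{equation}

Now let $(w,T,Y)$ be $\tau$-regular of size $N$. Denote the entries of $Y$ and $Q$ by $y_j$ and $q_j$, and put $\sigma=\tr Q^2$. Steinitz's lemma states that uniformly bounded vectors in $\R^4$ with sum zero can be ordered so that all partial sums are uniformly bounded. We may therefore order the entries of $Y$ so that
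\begin{equation}\label{eq:steinitz}
s_n:=\sum_{j\le n}q_j=O(1),\qquad s_n':=\sum_{j\le n}(q_j^2-\sigma)=O(1)\qquad\text{for all }n\le N.
\end{equation}
Let $Y_n,Q_n$ be the upper left $n\times n$ blocks. Put $T_N=V^*TV$, $T_{n-1}=T_n^{y_n}$ and $P_n=T_n(1-wT_n)^{-1}$, and define
\[
p_j(n)=\tr P_n^j,\qquad r_j(n)=(P_n^j)_{nn},\qquad\delta_j(n)=r_j(n)-p_j(n).
\]
Comparing \eqref{eq:schur} for $L+w$ and for $w$ gives
\begin{equation}\label{eq:schurP}
\det\big(1-P_n(L\oplus q_n)\big)=\big(1-q_nr_1(n)\big)\det(1-P_{n-1}L).
\end{equation}
Fix $\theta\in(0,1/2]$ and let $m=\lfloor N^\theta\rfloor$. Iterating \eqref{eq:schurP},
\begin{equation}\label{eq:Pi}
\cD=\Pi\,\det(1-P_mQ_m),\qquad\Pi=\prod_{m<n\le N}\big(1-q_nr_1(n)\big).
\end{equation}
We have $\|P_n\|\le C$, and $T_n-T_{n-1}\oplus1$ has rank at most three. Hence
\begin{equation}\label{eq:slow}
|p_j(n-1)-p_j(n)|\le C/n\qquad(j\le3).
\end{equation}

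Let $\cF_n$ be generated by the spectra of the $T_k$ with $k\ge n$, and by the $r_j(k)$ with $k>n$. Conjugating $T_N$ by $O\oplus1$, where $O\in\GG_n$, preserves its law, fixes these variables and conjugates $T_n$ by $O$. So, given $\cF_n$, the matrix $T_n$ is uniform on its conjugacy class, and $r_j(n)$ is a quadratic form in a uniform unit vector.

By concentration on the sphere, $\delta_1,\delta_2,\delta_3$ are conditionally centred and sub-Gaussian, with variance proxy $C/n$. The squared moduli of the coordinates of a uniform unit vector are Dirichlet distributed with parameters $\beta/2$, so
\begin{equation}\label{eq:cov}
\E[\delta_1^2\mid\cF_n]=\frac{p_2-p_1^2}{\beta n/2+1},\qquad\E[|\delta_1|^2\mid\cF_n]=\frac{\tr|P_n|^2-|p_1|^2}{\beta n/2+1}.
\end{equation}
Here and below the argument $n$ is often omitted.

Put $\e=\min(\tau,\theta)/100$ and $\zeta_n=q_n\delta_2-(1-q_n^2p_2)\delta_1$. Let $\chi_n$ be the indicator of $\{|\delta_1|+|\delta_2|+|\delta_3|\le n^{-1/2+\e}\}$. Let $\cA_0\in\cF_m$ be the event that, for all $m<n\le N$,
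\[
\chi_n=1,\qquad\Big|\sum_{k\ge n}\frac{\zeta_k}k\Big|\le n^{-1+\e},\qquad\Big|\sum_{k\ge n}q_k\delta_1(k)\Big|\le N^\e .
\]
The two sums are sub-Gaussian martingales with variance proxies $C/n^2$ and $C\log N$. So $\cA_0$ has overwhelming probability.

\subsection{Evolution of the first two moments}
Let $\varrho=\sigma p_2(N)=1-\Delta$. By \eqref{eq:ward}, $|\varrho|\le\tr|P|^2\tr|Q|^2=1+o(1)$. For $t\in[0,1]$ it follows that $|\Delta+t\varrho|\ge\max(t-o(1),\tau-2t)\ge\tau/4$. We can thus define
\[
\hat p(t)=\frac{t\,p_2(N)}{\Delta+t\varrho},\qquad\text{which solves}\qquad t\hat p'=\hat p-\sigma\hat p^2,\quad\hat p(1)=p_2(N).
\]
It satisfies $|\hat p(t)|\le Ct$ and has bounded first and second derivatives.

\begin{lemma}\label{lem:riccati}
On $\cA_0$, for large $N$ and all $m\le n\le N$,
\[
|p_1(n)|\le Cn^{-1/2-\tau},\qquad|p_2(n)-\hat p(n/N)|\le Cn^{-1/2+\e}.
\]
\end{lemma}

\begin{proof}
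We use downward induction on $n$. It is enough to derive the claim at $n$ from the weaker bounds $|p_1(k)|\le k^{-1/2}$ and $|p_2(k)-\hat p(k/N)|\le k^{-1/4}$ for all $k>n$.

For such $k$ write $q=q_k$, and note that $|r_1|\le2k^{-1/2+\e}$. Taking $L=z$ in \eqref{eq:schurP} gives, for small $z$,
\[
\frac{\det(1-zP_{k-1})}{\det(1-zP_k)}=\frac{\big((1-qP_k)(1-zP_k)^{-1}\big)_{kk}}{1-qr_1}=1+\sum_{j\ge1}u_jz^j,\qquad u_j=\frac{r_j-qr_{j+1}}{1-qr_1}.
\]
Take logarithms and compare the coefficients of $z$ and $z^2$. This yields
\begin{align}
(k-1)\big(p_1(k-1)-p_1(k)\big)&=p_1-u_1=qp_2+q^2p_1p_2+\zeta_k+O(k^{-1+2\e}),\label{eq:p1}\\
(k-1)\big(p_2(k-1)-p_2(k)\big)&=p_2-2u_2+u_1^2=-p_2+2qp_3+q^2p_2^2+O(k^{-1/2+\e}).\notag
\end{align}
To remove the terms that oscillate with $q$, put
\[
\tilde p_1(k)=p_1+\frac{s_kp_2}k,\qquad\tilde p_2(k)=p_2+\frac{2s_kp_3+s_k'p_2^2}k .
\]
These differ from $p_1,p_2$ by $O(1/k)$. By \eqref{eq:steinitz} and \eqref{eq:slow},
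\begin{align}
\tilde p_1(k-1)-\tilde p_1(k)&=k^{-1}\big(q^2p_2\tilde p_1+\zeta_k\big)+O(k^{-2+2\e}),\label{eq:tp1}\\
\tilde p_2(k-1)-\tilde p_2(k)&=k^{-1}\big(-\tilde p_2+\sigma\tilde p_2^2\big)+O(k^{-3/2+\e}).\label{eq:tp2}
\end{align}
The induction hypothesis gives $\sum_{k>n}|p_2(k)|/k\le C$. Summing \eqref{eq:tp1} and applying Gronwall's inequality, we get $|\tilde p_1(n)|\le C(N^{-1/2-\tau}+n^{-1+2\e})$. This proves the first bound.

The sequence $\hat p(k/N)$ also satisfies \eqref{eq:tp2}. So the difference $e_k=\tilde p_2(k)-\hat p(k/N)$ obeys
\[
|e_{k-1}|\le\Big(1-\frac1k+\frac{|\sigma|\,(2|\hat p(k/N)|+|e_k|)}k\Big)|e_k|+Ck^{-3/2+\e}\le\Big(1+\frac CN\Big)|e_k|+Ck^{-3/2+\e},
\]
where we used $|\sigma e_k|\le1$. Since $e_N=O(1/N)$, the second bound follows.
\end{proof}

\subsection{Contribution of the eliminated coordinates}

\begin{proposition}\label{prop:elim}
There is an event $\cA\in\cF_m$ of overwhelming probability on which $T_m\in\cT_m$, and such that
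\begin{equation}\label{eq:Pimoment}
\E\big[|\Pi|^\gamma1_\cA\big]=(1+o(1))\,(N/m)^a|\Delta|^{-b},
\end{equation}
\begin{equation}\label{eq:split}
f(w,T,Y)=\E\big[|\Pi|^\gamma f(w,T_m,Y_m)1_\cA\big]+o(1).
\end{equation}
\end{proposition}

\begin{proof}
All sums run over $m<n\le N$. The sequence $\hat p(n/N)/n$ has size and total variation $O(1/N)$. So summation by parts and \eqref{eq:steinitz} give
\begin{equation}\label{eq:I}
\sum q_n^2\frac{\hat p(n/N)}n=I+o(1),\qquad I=\int_0^1\frac{\varrho\,dt}{\Delta+t\varrho},\qquad\Re I=-\log|\Delta|.
\end{equation}

\emph{Step 1: expansion of $\Pi$.} We work on $\cA_0$. By \eqref{eq:p1} and Lemma \ref{lem:riccati},
\[
p_1(n-1)-p_1(n)=q_n\hat p(n/N)/n+O(n^{-3/2+\e}).
\]
We sum by parts twice, using $2s_{n-1}q_n=s_n^2-s_{n-1}^2-q_n^2$:
\[
\sum q_np_1(n)=\sum s_{n-1}\big(p_1(n-1)-p_1(n)\big)+o(1)=\sum s_{n-1}q_n\frac{\hat p(n/N)}n+o(1)=-\frac I2+o(1).
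\]
Put $X_n=-\Re(q_n\delta_1+\frac12q_n^2\delta_1^2)$. Then $\log|1-q_nr_1|=X_n-\Re(q_np_1)+O(n^{-1-\tau+\e})$. Hence, on $\cA_0$,
\begin{equation}\label{eq:logPi}
\log|\Pi|=\sum X_n-\tfrac12\log|\Delta|+o(1),\qquad\text{and in particular}\qquad\big|\log|\Pi|\big|\le CN^{2\e}.
\end{equation}

\emph{Step 2: equidistribution of $T_m$.} For $|z|=1$, let $\cD^z$ be the value of $\cD$ when $y_1,\dots,y_m$ are all replaced by $z$. As in \eqref{eq:Pi},
\[
\cD^z=\Pi\,\frac{\det(1-zT_m)}{\det(1-wT_m)} .
\]
The replacement changes $\tr Q$ and $\tr Q^2$ by $O(N^{-1/2})$, so Lemma \ref{lem:apriori} gives $\E|\cD^z|^2\le N^{2C_0}$. As $\cD^z$ is a polynomial of degree at most $m$ in $z$, the event
\[
\cA=\cA_0\cap\Big\{\max_{|z|=1}\log|\cD^z|\le N^\e\Big\}\in\cF_m
\]
has overwhelming probability. Let $u(z)=\log|\det(1-zT_m)|$. On $\cA$, the harmonic function $u(w)+CN^{2\e}-u$ is non-negative in the unit disc, by \eqref{eq:logPi}. Compare its values at $0$ and $w$ by Harnack's inequality, and use $u(0)=0$. This gives $\max u\le C'N^{2\e}\le m^{1/20}$. By Lemma \ref{lem:ET}, $T_m\in\cT_m$.

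\emph{Step 3: the moment.} Let $c_n=\E[e^{\gamma X_n}\chi_n\mid\cF_n]$. A Taylor expansion gives
\[
\log c_n=\frac{\gamma^2}4|q_n|^2\,\E[|\delta_1|^2\mid\cF_n]+\Big(\frac{\gamma^2}4-\frac\gamma2\Big)\Re\big(q_n^2\,\E[\delta_1^2\mid\cF_n]\big)+O(n^{-3/2}).
\]
In particular $\log c_n=O(1/n)$ on the whole probability space, and the same holds with $2\gamma$ in place of $\gamma$. Therefore $Z=\prod e^{\gamma X_n}\chi_n/c_n$ satisfies $\E Z=1$ and $\E Z^2\le N^C$. It follows that $\E[Z1_\cA]=1-o(1)$.

On $\cA_0$, we obtain from \eqref{eq:cov}, \eqref{eq:ward} and Lemma \ref{lem:riccati} that
\[
\log c_n=\frac{a|q_n|^2}{\kappa n}+\Big(a-\frac\gamma\beta\Big)\Re\frac{q_n^2\,\hat p(n/N)}n+O(n^{-3/2+\e}).
\]
Since $|q_n|^2=\kappa-2\Re(\bar wq_n)$, equations \eqref{eq:steinitz} and \eqref{eq:I} give
\[
\sum\log c_n=a\log(N/m)-(a-\gamma/\beta)\log|\Delta|+o(1).
\]
Now $b=a-\gamma/\beta+\gamma/2$. So by \eqref{eq:logPi}, $|\Pi|^\gamma=(1+o(1))(N/m)^a|\Delta|^{-b}Z$ on $\cA$, which proves \eqref{eq:Pimoment}.

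Finally, $\E[|\cD|^\gamma1_{\cA^c}]=o(1)$ by the Cauchy--Schwarz inequality and Lemma \ref{lem:apriori}. Conditioning on $\cF_m$ in \eqref{eq:Pi} gives \eqref{eq:split}.
\end{proof}

Taking $\theta$ small yields an upper bound with almost the right power of $N$.

\begin{corollary}\label{cor:rough}
Fix $\eta>0$. For large $N$, every $\tau$-regular triple of size $N$ satisfies
\[
f(w,T,Y)\le N^{a+\eta\gamma}\qquad\text{for all }(\log N)^{-3/4}\le\gamma\le\gamma_0.
\]
\end{corollary}

\begin{proof}
Take $\theta=\min(1,\eta/C_0)/2$. On $\cA$, Lemma \ref{lem:apriori} applies to $(w,T_m,Y_m)$, by \eqref{eq:smallmoments} and \eqref{eq:steinitz}. So Proposition \ref{prop:elim} gives $f\le CN^am^{C_0\gamma}\le CN^{a+\eta\gamma/2}$. The constant is absorbed because $\gamma\log N\to\infty$.
\end{proof}

\section{Comparison with the circular ensemble (Proof of Theorem \ref{thm:main})}\label{sec:compare}

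In this section we evaluate $f$ for equidistributed spectra. Consider $w$ and $Y$ of size $n$, and $\gamma$, such that
\begin{equation}\label{eq:standing}
\kappa\ge\tau,\qquad|\Tr Q|\le\tau^{-1},\qquad(\log n)^{-3/4}\le\gamma\le\gamma_0 .
\end{equation}
We abbreviate $f(T)=f(w,T,Y)$ and $S(T)=(T-\bar w)(1-wT)^{-1}$.

\begin{proposition}\label{prop:model}
Under \eqref{eq:standing}, $f(T)=(1+o(1))\,\kappa^aM_n(\gamma)$ uniformly over $T\in\cT_n$.
\end{proposition}

We show first that $f(T)$ depends asymptotically only on $\det S(T)$, and then that it does not depend on this phase either. The first lemma provides the short path.

\begin{lemma}\label{lem:match}
Let $T,T'\in\cT_n$ be diagonal with $\det S(T)=\det S(T')$. After a permutation of the entries, $S(T')=S(T)e^{i\Lambda}$ for a real diagonal matrix $\Lambda$ with $\Tr\Lambda=0$ and $\Tr\Lambda^2\le Cn^{-1/5}$.
\end{lemma}

\begin{proof}
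List the eigenphases of $T$ as a non-decreasing sequence $(\vartheta_j)_{j\in\mathbb Z}$ with $\vartheta_{j+n}=\vartheta_j+2\pi$. Parseval's identity for the centred counting function gives Watson's formula \cite{Wat}
\[
\min_c\sum_{j=1}^n\Big(\vartheta_j-\frac{2\pi j}n-c\Big)^2=\frac{2d(T)^2}n-\frac{\pi^2}{3n}.
\]
After a shift of the labels the minimizer satisfies $|c|\le\pi/n$, and then $\sum_{j=1}^n(\vartheta_j-2\pi j/n)^2\le Cn^{-1/5}$. Label the eigenphases $\vartheta_j'$ of $T'$ in the same way.

Let $\phi:\R\to\R$ be a lift of the circle diffeomorphism $z\mapsto(z-\bar w)/(1-wz)$. It is $C$-Lipschitz, and $\phi(\vartheta+2\pi)=\phi(\vartheta)+2\pi$. By assumption, $\sum_{j=1}^n(\phi(\vartheta_j')-\phi(\vartheta_j))=2\pi l$ for an integer $l$. The Cauchy--Schwarz inequality gives $|l|\le Cn^{2/5}$. Put $\Lambda_j=\phi(\vartheta_{j-l}')-\phi(\vartheta_j)$. Then $\sum_j\Lambda_j=0$ and $\sum_j\Lambda_j^2\le C(n^{-1/5}+l^2/n)\le Cn^{-1/5}$.
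\end{proof}

\begin{lemma}\label{lem:insensitive}
Uniformly over $T,T'\in\cT_n$ with $\det S(T)=\det S(T')$, we have $f(T)-f(T')=o(n^a)$.
\end{lemma}

\begin{proof}
We may take $T,T'$ diagonal. With $\Lambda$ from Lemma \ref{lem:match}, define for $z\in\CC$
\[
S_z=S(T)e^{iz\Lambda},\qquad P_z=(S_z+\bar w)/\kappa,\qquad\cD(z)=\det(1-P_zVQV^*).
\]
The function $\cD$ is entire, $f(T)=\E|\cD(0)|^\gamma$ and $f(T')=\E|\cD(1)|^\gamma$. Let $\rho=n^{1/20}$. For $|z|\le\rho^2$ we have $|z|^2\Tr\Lambda^2\le C$. Together with \eqref{eq:smallmoments} this gives
\begin{equation}\label{eq:Pz}
|\tr P_z|+|\tr P_z^2|\le Cn^{-3/5}+C|z|\tr|\Lambda|\le C(1+|z|)n^{-3/5}.
\end{equation}

\emph{Bound on a complex disc.} For $|z|\le\rho^2$, the matrix $J=|S_z|^2-1=e^{-2(\Im z)\Lambda}-1$ satisfies $\Tr J^2\le C$. Because $\Tr\Lambda=0$, it also satisfies $|\Tr J|\le C$. By \eqref{eq:Pz}, Lemma \ref{lem:apriori} applies and gives $\E|\cD(z)|^\gamma\le n^{C_0\gamma}$. Let $\mathcal B=\max_{|z|\le\rho^2/2}|\cD(z)|$. Since $|\cD|^\gamma$ is subharmonic, the Poisson formula gives $\E\mathcal B^\gamma\le3n^{C_0\gamma}$.

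Let $\mathsf p$ be the Taylor polynomial of $\cD$ at $0$ of degree $k=\lceil20(C_0+1)\rceil$, and let $\mathcal R=\max_{|z|\le\rho}|\cD-\mathsf p|$. Cauchy's estimates give $\mathcal R\le2\mathcal B(2/\rho)^{k+1}$. Hence
\begin{equation}\label{eq:remainder}
\E\mathcal R^\gamma\le Cn^{-\gamma}.
\end{equation}

\emph{Bound on a real segment.} For $z\in[-\rho,\rho]$ the matrix $S_z$ is unitary, so $S_z=S(T_z)$ for a diagonal unitary $T_z$. By \eqref{eq:Pz}, the triple $(w,T_z,Y)$ is $\min(\tau,1/30)$-regular for large $n$. Corollary \ref{cor:rough}, with $\eta=1/(40\gamma_0)$, gives
\begin{equation}\label{eq:segment}
\E|\cD(z)|^\gamma\le n^{a+\eta\gamma}\qquad(-\rho\le z\le\rho).
\end{equation}

\emph{Conclusion.} On an interval, the maximum modulus of a polynomial of degree $k$ is at most $C^k$ times the geometric mean of its modulus, as one sees by factorizing it. So the inequalities of Markov and Jensen give
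\[
|\mathsf p(1)-\mathsf p(0)|\le\frac{k^2}\rho\max_{[-\rho,\rho]}|\mathsf p|\le\frac C\rho\Big(\frac1{2\rho}\int_{-\rho}^\rho|\mathsf p(z)|^\gamma dz\Big)^{1/\gamma}.
\]
Combining this with \eqref{eq:remainder} and \eqref{eq:segment},
\[
\E|\cD(1)-\cD(0)|^\gamma\le C\rho^{-\gamma}n^{a+\eta\gamma}+Cn^{-\gamma}\le C\rho^{-\gamma}n^{a+\eta\gamma}.
\]
If $\gamma\le1$, subadditivity of $s\mapsto s^\gamma$ gives $|f(T)-f(T')|\le Cn^{a-\gamma/40}$. If $\gamma>1$, Minkowski's inequality and \eqref{eq:segment} give $|f(T)-f(T')|\le C\rho^{-1}n^{a+\eta\gamma}\le Cn^{a-1/40}$. Both bounds are $o(n^a)$.
\end{proof}

To remove the dependence on the phase, we insert a small circular block.

\begin{lemma}\label{lem:phase}
There is a number $\bar f\ge0$, independent of $T$, such that $f(T)=(1+o(1))\bar f+o(n^a)$ uniformly over $T\in\cT_n$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n^{1/4}\rfloor$. The variable $\det\Theta_k$ is uniform on the circle. Put
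\[
\psi(\zeta)=\E\big[|\det(1-\Theta_k)|^\gamma\bigm|\det\Theta_k=\zeta\big].
\]
The moduli of the Fourier coefficients of $\psi$ are given by \eqref{eq:morris}, in which every fraction is at most one. For $j\neq0$, the fractions with $l=0$ have product at most $C\gamma|j|^{-1-\gamma}$, and the sum of these bounds over $j$ is at most $C$. The fractions with $i=1$ and $l\ge1$ have product $\prod_{l=1}^{k-1}(1-1/z_l)=o(1)$. Hence, uniformly outside a null set,
\begin{equation}\label{eq:psi}
\psi(\zeta)=(1+o(1))M_k(\gamma).
\end{equation}

Let $T^0$ be diagonal with the $n$-th roots of unity as entries, so that $d(T^0)=\pi/\sqrt6$. Let $S''$ be the lower right block of size $n-k$ of $S(T^0)$. Define a random admissible matrix $T^1$ by $S(T^1)=\Theta_k\oplus S''$, with $\Theta_k$ independent of $V$. Moving one eigenvalue changes $d$ by at most $3$, so $T^1\in\cT_n$ always.

For any admissible $T$,
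\[
\cD=\kappa^{-n}\det(1-\bar wY)\,\det\big(1-V\tilde YV^*S(T)\big),\qquad\tilde Y=(Y-w)(1-\bar wY)^{-1},
\]
and $V\tilde YV^*$ is admissible. Take $T=T^1$ and eliminate the last $n-k$ coordinates by \eqref{eq:schur}. This gives $\cD=\Pi'\det(1-L\Theta_k)$, where the number $\Pi'$ and the admissible matrix $L$ do not depend on $\Theta_k$. The spectrum of $L\Theta_k$ has the law of that of $\Theta_k$. So by \eqref{eq:psi}, for almost every $\zeta$,
\[
\E\big[f(T^1)\bigm|\det\Theta_k=\zeta\big]=\E\big[|\Pi'|^\gamma\psi(\zeta\det L)\big]=(1+o(1))\bar f,\qquad\bar f:=M_k(\gamma)\,\E|\Pi'|^\gamma .
\]
If $T\in\cT_n$ and $\det S(T)=\zeta\det S''$, then the left side is $f(T)+o(n^a)$ by Lemma \ref{lem:insensitive}. This proves the claim unless $\det S(T)$ lies in a null set. The remaining $T$ are covered by continuity: the rotations $e^{i\vartheta}T$ stay in $\cT_n$, and they move $\det S$ strictly monotonically.
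\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:model}]
The matrix $VYV^*$ is admissible, so
\[
M_n(\gamma)=\E|\det(1-\Theta_nVYV^*)|^\gamma=\E\big[|\det(1-w\Theta_n)|^\gamma f(\Theta_n)\big].
\]
The event $\Theta_n\notin\cT_n$ contributes $o(1)$ to this expectation and to \eqref{eq:szego}. This follows from the Cauchy--Schwarz inequality and the same formulas for $2\gamma$. By Lemma \ref{lem:phase},
\[
M_n(\gamma)=(1+o(1))\,\kappa^{-a}\bar f+o(n^a).
\]
In view of \eqref{eq:M}, $\bar f=(1+o(1))\kappa^aM_n(\gamma)$. Applying Lemma \ref{lem:phase} again finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:unitary} and \ref{thm:main}]
Let $\gamma_1=(\log N)^{-2/3}$, and suppose first that $\gamma\ge\gamma_1$. Apply Proposition \ref{prop:elim} with $\theta=1/2$. By \eqref{eq:steinitz}, $w$, $Y_m$ and $\gamma$ satisfy \eqref{eq:standing} in size $m$, with a smaller fixed $\tau$. So Proposition \ref{prop:model} gives $f(w,T_m,Y_m)=(1+o(1))\kappa^aM_m(\gamma)$ on $\cA$. By \eqref{eq:Pimoment}, \eqref{eq:split} and \eqref{eq:M},
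\[
f(w,T,Y)=(1+o(1))\,(N/m)^a|\Delta|^{-b}\kappa^aM_m(\gamma)=(1+o(1))\,M_N(\gamma)\,\kappa^a|\Delta|^{-b}.
\]

For $\gamma\le2\gamma_1$ the right side is $1+o(1)$. Thus the convex function $\gamma\mapsto\log\E|\cD|^\gamma$ is $o(1)$ at $\gamma_1$ and at $2\gamma_1$. On $(0,\gamma_1]$ it is at most $o(1)$ by Jensen's inequality, and at least $-o(1)$ by convexity. This proves Theorem \ref{thm:unitary}, and hence Theorem \ref{thm:main}.
\end{proof}

\section{The polynomial upper bound (Proof of Lemma \ref{lem:apriori})}\label{sec:upper}

We begin with an inequality that holds in every dimension. For a complex diagonal matrix $P$, put
\[
\ell(P)=\max(1,\tr|P|^2)+|\tr P|.
\]

\begin{lemma}\label{lem:dual}
For all complex diagonal $n\times n$ matrices $P,Q$ and all integers $k\ge1$,
\[
\E|\det(1-PVQV^*)|^{2k}\le(n+1)^{2^{4k}}\big(\ell(P)\ell(Q)\big)^{kn}.
\]
\end{lemma}

\begin{proof}
Let $\mathfrak F$ be the exterior algebra of $\CC^{4k}$, with orthonormal generators $\theta_1,\dots,\theta_{4k}$. For an antisymmetric matrix $Z$, put $\varphi_Z=\exp(\sum_{r<s}Z_{rs}\theta_r\theta_s)$. These vectors satisfy the Pfaffian identity
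\begin{equation}\label{eq:pf}
\langle\varphi_Z,\varphi_{Z'}\rangle^2=\det(1+Z^*Z').
\end{equation}
Identify $\mathfrak F^{\otimes n}$ with the exterior algebra on generators $\theta_{i,r}$, $i\le n$. Let $V\in\GG_n$ act on the index $i$ by $V$ when $r$ is odd, and by $\bar V$ when $r$ is even. For a list $L=(L_1,\dots,L_{2k})$ of $n\times n$ matrices, put
\[
\xi(L)=\exp\Big(\sum_{p,i,j}(L_p)_{ij}\,\theta_{i,2p-1}\theta_{j,2p}\Big).
\]
Then $V\xi(L)=\xi(VLV^*)$. By the Cauchy--Binet formula, $\langle\xi(L),\xi(L')\rangle=\prod_p\det(1+L_p^*L_p')$. Let $L$ consist of $k$ copies of $P^*$ followed by $k$ copies of $P$. Let $L'$ consist of $k$ copies of $-Q$ followed by $k$ copies of $-Q^*$. Then
\begin{equation}\label{eq:proj}
\E|\det(1-PVQV^*)|^{2k}=\langle\xi(L),\mathcal P\xi(L')\rangle,
\end{equation}
where $\mathcal P$ is the orthogonal projection onto the $\GG_n$-invariant vectors.

We use skew Howe duality \cite{Howe}: the commutant of $\GG_n$ is generated by the invariant operators that are quadratic in the creation and annihilation operators. Each of these is a sum over the $n$ factors of one quadratic operator on $\mathfrak F$. Up to scalars, they span the complexified Lie algebra of a compact group $\mathbb K$ acting diagonally on $\mathfrak F^{\otimes n}$. This group is $\mathrm{Spin}(8k)$ for $\beta=1$ and $U(4k)$ for $\beta=2$. In particular $\mathbb K$ acts irreducibly on the range of $\mathcal P$, which contains $\varphi_0^{\otimes n}$. By Schur's lemma,
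\begin{equation}\label{eq:cf}
\mathcal P=D\int|\psi^{\otimes n}\rangle\langle\psi^{\otimes n}|\,d\psi,\qquad D=\operatorname{rank}\mathcal P,
\end{equation}
where $d\psi$ is the invariant probability on the orbit $\mathbb K\varphi_0$. This is the colour--flavour transformation \cite{Zir}. The range of $\mathcal P$ consists of symmetric tensors, so $D\le(n+1)^{\dim\mathfrak F}=(n+1)^{2^{4k}}$. Each $\psi$ in the orbit is an even pure spinor, and hence a limit of unit vectors proportional to some $\varphi_Z$.

Since $P$ is diagonal, $\xi(L)=\bigotimes_i\varphi_{Z_i}$ with $Z_iZ_i^*=|P_{ii}|^2$. The mean $Z_0=n^{-1}\sum_iZ_i$ has norm $|\tr P|$. By \eqref{eq:pf} and the concavity of $\log\det$ on positive matrices,
\begin{align*}
|\langle\varphi_Z^{\otimes n},\xi(L)\rangle|^4&=\prod_i\det\big((1+Z^*Z_i)(1+Z_i^*Z)\big)
\le\det\big(1+Z^*Z_0+Z_0^*Z+(\tr|P|^2)Z^*Z\big)^n\\
&\le\ell(P)^{4kn}\det(1+Z^*Z)^n=\ell(P)^{4kn}\|\varphi_Z\|^{4n}.
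\end{align*}
Thus $|\langle\psi^{\otimes n},\xi(L)\rangle|\le\ell(P)^{kn}$ on the whole orbit. Similarly $|\langle\psi^{\otimes n},\xi(L')\rangle|\le\ell(Q)^{kn}$. Now insert \eqref{eq:cf} into \eqref{eq:proj}.
\end{proof}

Applied directly, Lemma \ref{lem:dual} would lose a factor $e^{C\sqrt n}$ in the situation of Lemma \ref{lem:apriori}. We first reduce the traces to $O(1/n)$.

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
Constants may depend on $K$. Note that $\|P\|,\|Q\|\le C$. The linear system
\[
s=\tr P+t\tr P^2,\qquad t=\tr Q+s\tr Q^2
\]
has a solution with $s,t=O(n^{-1/2})$. Put
\[
P'=\frac{P-s}{1-tP}=P-s+tP^2+O(n^{-1}),\qquad Q'=\frac{Q-t}{1-sQ}=Q-t+sQ^2+O(n^{-1}).
\]
Then $\tr P'$ and $\tr Q'$ are $O(1/n)$. For $\hat Q=VQV^*$ we have
\[
(1-tP)(1-s\hat Q)-(P-s)(\hat Q-t)=(1-st)(1-P\hat Q).
\]
Consequently
\begin{equation}\label{eq:recentre}
\det(1-PVQV^*)=\frac{\det(1-tP)\det(1-sQ)}{(1-st)^n}\,\det(1-P'VQ'V^*).
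\end{equation}
Expanding the logarithms shows that the fraction is $O(1)$.

The second identity in \eqref{eq:ward} still holds. The first holds with an additional term $J/\kappa$, where $\tr J=O(1/n)$ and $\tr(PJ)=O(n^{-1/2})$. Therefore
\begin{align*}
\kappa\tr|P|^2&=1+2\Re(w\tr P)+O(n^{-1}),&\kappa\tr(P|P|^2)&=w\tr P^2+\bar w/\kappa+O(n^{-1/2}),\\
\tr|Q|^2&=\kappa-2\Re(\bar w\tr Q),&\tr(Q|Q|^2)&=-\bar w\tr Q^2-\kappa w+O(n^{-1/2}).
\end{align*}
Moreover $\tr|P'|^2=\tr|P|^2+2\Re\big(t\tr(P|P|^2)\big)+O(1/n)$, and likewise for $Q'$ with $s$ in place of $t$. With $\alpha=2\Re(ws+\bar wt/\kappa)=O(n^{-1/2})$, this gives
\[
\kappa\tr|P'|^2=1+\alpha+O(n^{-1}),\qquad\kappa^{-1}\tr|Q'|^2=1-\alpha+O(n^{-1}).
\]
The first-order terms cancel in the product, so $\tr|P'|^2\tr|Q'|^2=1+O(1/n)$. Let $c=(\tr|P'|^2)^{1/2}$. Then $\ell(P'/c)$ and $\ell(cQ')$ are both $1+O(1/n)$. By Lemma \ref{lem:dual} with $k=\lceil\gamma_0\rceil$, and by \eqref{eq:recentre},
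\[
\E|\det(1-PVQV^*)|^{2k}\le C(n+1)^{2^{4k}}.
\]
For large $n$, Jensen's inequality gives the claim with $C_0=2^{4k}$.
\end{proof}

\section{Examples (Proof of \eqref{eq:special} and of the corollaries)}\label{sec:examples}

\subsection{Central limit theorem}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Let $\xi_N$ be the variable in the statement. Taking $\gamma=s(\beta^{-1}\log N)^{-1/2}$ in \eqref{eq:main} gives $\E e^{s\xi_N}\to e^{s^2/2}$ for every $s>0$. So the law of $\xi_N$ tilted by $e^{\xi_N}$ has a Laplace transform that converges near the origin to that of $\mathcal N(1,1)$. Removing the tilt, the law of $\xi_N$ converges vaguely to $\mathcal N(0,1)$. The limit has mass one, so the convergence is weak.
\end{proof}

\subsection{Gaussian and Wishart matrices}

\begin{proof}[Proof of \eqref{eq:special}]
By passing to subsequences we may assume that $\omega_1$ converges in $\CC^+$. By rotation invariance we may replace $X+B$ by $A+VBV^*$, where $A$ is the diagonal matrix of eigenvalues of $X$. Apply Lemma \ref{lem:reduction} with the deterministic numbers $\omega_1,\omega_2,g$ of the pair $(\mu,\nu)$. Then $\tr Q=0$, and by Lemma \ref{lem:potential}
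\[
|\det(A+VBV^*-x)|=e^{NU_{\mu\boxplus\nu}(x)+\xi}\,|\cD|,\qquad\xi=\log|\det(X-\omega_1)|-NU_\mu(\omega_1).
\]

We recall the central limit theorem for linear statistics \cite{Joh2,BS}. Let $\lambda_\pm$ be the endpoints of the support of the absolutely continuous part of $\mu$. Let $F$ be real analytic on $\R$, with Chebyshev coefficients $F_k$, $k\ge1$, on $[\lambda_-,\lambda_+]$. Then $\Tr F(X)-N\int F\,d\mu$ is asymptotically Gaussian, with mean $(\frac1\beta-\frac12)\sum_{k\ge1}F_{2k}$ and variance $\frac1{2\beta}\sum_kkF_k^2$.

Consider $\xi$, $\Tr P$, and the deviation of $\Tr P^2$ from $N$ times its value under $\mu$. These are centred linear statistics, so they are tight. Their test functions are Lipschitz in the eigenvalues of $X$, respectively in the singular values of $Z/\sqrt N$. By Gaussian concentration they have uniformly sub-Gaussian tails.

On the event that all three are at most $\log N$ in modulus, the triple is $\tau/2$-regular. There Theorem \ref{thm:unitary} gives $f=(1+o(1))M_N(\gamma)\kappa^a|\Delta|^{-b}$, with $\kappa,\Delta$ from \eqref{eq:kappaDelta}. The complement has probability at most $Ce^{-c\log^2N}$. On it we apply Lemma \ref{lem:dual} to $\sqrt\kappa P$ and $Q/\sqrt\kappa$, which by \eqref{eq:ward} gives $f\le N^Ce^{C|\Tr P|}$. Hence
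\begin{equation}\label{eq:avg}
\E|\det(X+B-x)|^\gamma=(1+o(1))\,M_N(\gamma)\,\kappa^a|\Delta|^{-b}\,e^{\gamma NU_{\mu\boxplus\nu}(x)}\,\E e^{\gamma\xi}.
\end{equation}

Write $\omega_1=\frac12(\lambda_++\lambda_-)+\frac14(\lambda_+-\lambda_-)(u+u^{-1})$ with $|u|<1$. For $F(\lambda)=\log|\lambda-\omega_1|$ we have $F_k=-2\Re(u^k)/k$. The central limit theorem and the tail bound then give
\[
\E e^{\gamma\xi}=(1+o(1))\,(1-|u|^2)^{-a}\,|1-u^2|^{-b}.
\]
For both laws, the relations $\omega_1=R_\mu(-g)-1/g$ and $\omega_2=x-R_\mu(-g)$ yield
\[
u^2=rg^2,\qquad G_\mu'(\omega_1)=\frac{g^2}{1-u^2},\qquad\Im\omega_2=|r|\Im g,\qquad|g|^2\Im\omega_1=(1-|u|^2)\Im g.
\]
Thus $\kappa=4|r|(\Im g)^2(1-|u|^2)$ and $(1-u^2)\Delta=1-rG_\nu'(\omega_2)$. Substituting into \eqref{eq:avg} proves \eqref{eq:special}.
\end{proof}

\subsection{Critical points in an anisotropic well}

\begin{proof}[Proof of Corollary \ref{cor:kacrice}]
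Let $X$ be the GOE matrix of Section \ref{sec:special}. The Kac--Rice formula gives, as in \cite{Fyo,BBM2},
\begin{equation}\label{eq:KR}
\E\,\#\{\nabla\mathcal H=0\}=\frac1{\det B}\sqrt{\frac N{2\pi t}}\int_\R e^{-Nx^2/2t}\,\E|\det(X+B-x)|\,dx .
\end{equation}
Let $\phi(x)=U_{\mu\boxplus\nu}(x)-x^2/2t$. Since $\omega_2=x+tg$, we have $\phi'(x)=-\Re\omega_2(x)/t$. This is decreasing on $\R$ by \cite{Bia}, so $\phi$ is concave.

At $x_*=-t\Re G_\nu(iv)$, take $\omega_2=iv$, $g=G_\nu(iv)$ and $\omega_1=-1/g-tg$. The equation for $v$ says that $\Im g=v/t$. Since $\nu_\infty$ is not a point mass, the Cauchy--Schwarz inequality shows that $t|g|^2$ stays bounded away from one, from below. Hence $\omega_1$ stays in a compact subset of $\CC^+$, the system \eqref{eq:sub} holds, and $\kappa$ is bounded below. So is $|\Delta|$, because
\[
\Re\big(1-tG_\nu'(iv)\big)=2tv^2\int(\lambda^2+v^2)^{-2}\nu(d\lambda).
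\]
By the implicit function theorem, \eqref{eq:special} holds uniformly on a neighbourhood of $x_*$ of fixed size, on which $\phi'''$ is bounded.

Lemma \ref{lem:potential} and the identity $U_\mu(\omega_1)+\log|g|=\Re(tg^2/2)$ give
\[
\phi(x_*)=U_\nu(iv)-\frac{v^2}{2t},\qquad\phi'(x_*)=0,\qquad\phi''(x_*)=-\frac ht .
\]
At $x_*$, the prefactor in \eqref{eq:special} with $\beta=\gamma=1$ is asymptotic to $\sqrt{8Nv^2/\pi t}$.

The rest of the real line contributes an exponentially smaller amount to \eqref{eq:KR}. On compact sets this follows from the concavity of $\phi$ and the uniform estimate $\E|\det(X+B-x)|=e^{NU_{\mu\boxplus\nu}(x)+o(N)}$ of \cite[Theorem 1.2]{BCG2}. For large $|x|$ it follows from $\E|\det(X+B-x)|\le C^N(1+|x|)^N$. Laplace's method completes the proof.
\end{proof}

\end{document}
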